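# Neural Level Sets in Higher Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypersurface is the zero set of its signed distance function, which is 1-Lipschitz and therefore easy for a network to approximate. A manifold of codimension $l\ge2$ needs $l$ equations, and there is no evident way to choose them.

In this paper we determine how complicated these equations must be, for $m$-dimensional manifolds of reach $\tau$ in the unit ball of $\mathbb R^d$, $d=m+l$. The answer depends on the parity of the codimension. If $l$ is even or $m<l$, every regular level set has a vector-valued signed distance function with Lipschitz constant polynomial in $1/\tau$, and one hidden layer of polynomial width captures it. In all other cases the optimal worst-case Lipschitz constant is $\exp(\Theta(\tau^{-d}))$, and the optimal width of a ReLU network with $L$ hidden layers is $\exp(\Theta(\tau^{-d}/L))$ up to a polynomial factor.

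The exponential cost already occurs for two unknotted, unlinked 3-spheres in $\mathbb R^6$. We also show that in every codimension $l\ge4$ there are regular level sets all of whose smooth equations have an exponentially large second-order condition number.

## 1 Introduction

A network $F:\mathbb R^d\to\mathbb R^l$ describes a shape through its level set
$$\mathcal S=\{x\in\mathbb R^d \mid F(x)=0\},\tag{1}$$
which typically has dimension $d-l$. Atzmon et al. [1] showed how to train such sets directly. They reconstructed surfaces with one output and space curves with two. The same model has since been used for manifold learning [2].

The theory behind this model is mostly about $l=1$. The universality theorem of [1] concerns hypersurfaces, and their reconstruction loss steers $F$ towards a signed distance function. They point out that this target is unavailable in higher codimension. Which manifolds are regular level sets at all is a classical question of topology [3]. We address the question that comes next: *if a manifold is a level set, and its geometry is simple, is it the level set of a simple function?*

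We measure geometry by the reach $\tau$ and decide, for every dimension and codimension, whether the cost is polynomial in $1/\tau$.

| Codimension | Lipschitz constant of the best signed distance map | Width with $L$ hidden layers |
|---|---|---|
| $l=1$ (classical) | $1$ | polynomial |
| $l$ even | $\Theta(\tau^{-l/(l-1)})$ | polynomial |
| $l\ge3$ odd, $m<l$ | polynomial | polynomial |
| $l\ge3$ odd, $m\ge l$ | $\exp(\Theta(\tau^{-d}))$ | $\exp(\Theta(\tau^{-d}/L))$, up to a polynomial factor |

First, we define signed distance maps in any codimension and bound their Lipschitz constants (Section 2). These bounds do not depend on an architecture. Next, we prove a quantitative universality theorem for ReLU networks, with matching trade-offs between depth and width in the hard case (Section 3). Finally, we consider the second-order condition number associated with the Newton projection that [1] uses to sample level sets (Section 4). All proofs are in Appendix A.

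## 2 Signed distance maps

### 2.1 Setting

Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary, not necessarily connected, of dimension $m\ge1$ and codimension $l\ge2$. Its *reach* is the largest $r$ such that every point at distance less than $r$ from $M$ has a unique nearest point on $M$. A *meridian* is a round $(l-1)$-sphere in a normal plane of $M$, centered on $M$, with radius smaller than the reach. Constants $c,C>0$ depend only on $m$ and $l$, and $\tau$ is small in terms of $m$ and $l$.

A *sign* for $M$ is a continuous map $g:\mathbb R^d\setminus M\to S^{l-1}$ of degree $\pm1$ on every meridian. The associated *signed distance map* is
$$F(x)=\operatorname{dist}(x,M)\,g(x),\qquad F|_M=0.\tag{2}$$
For $l=1$ this definition gives the usual signed distance function. Let $\kappa(M)$ be the infimum of the Lipschitz constants of the maps (2).

We call $M$ a *regular level set* if $M=F^{-1}(0)$ for a smooth $F:\mathbb R^d\to\mathbb R^l$ of full rank on $M$. In that case $F/|F|$ is a sign. Let $\mathcal M_\tau$ be the class of manifolds in the unit ball that have reach at least $\tau$ and admit a sign.

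### 2.2 The optimal Lipschitz constant

**Theorem 1.** *Let $\kappa(\tau)=\sup_{M\in\mathcal M_\tau}\kappa(M)$.*

*(a) If $l$ is even or $m<l$, then $c\tau^{-l/(l-1)}\le\kappa(\tau)\le\tau^{-C}$. If $l$ is even or $m\le l-4$, then $\kappa(\tau)\le C\tau^{-l/(l-1)}$.*

*(b) If $l$ is odd and $m\ge l$, then*
$$\exp(c\tau^{-d})\le\kappa(\tau)\le\exp(C\tau^{-d}).$$
*The lower bound is attained by a regular level set that consists of two unknotted, unlinked spheres.*

**Space curves.** Every closed curve in $\mathbb R^3$ has a sign, obtained from a Seifert surface. In the curve reconstruction setting of [1] there is thus always a signed distance map, and its optimal worst-case Lipschitz constant is $\Theta(\tau^{-2})$.

**The role of parity.** A sign pulls the volume form of $S^{l-1}$ back to a form $\eta$ with $\eta\wedge\eta=0$. If $l$ is even, every form of degree $l-1$ satisfies this identity. If $l$ is odd, the identity is a constraint. We construct manifolds for which it can be satisfied, but only by exponentially large forms.

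**Relation to Lerario and Stecconi [4].** They construct equations for a hypersurface whose first- and second-order condition numbers are $O(\tau^{-1})$ and $O(\tau^{-2})$. This is the closest earlier result that we know. Theorems 1 and 3 show that polynomial bounds of this kind fail in general codimension.

**Relation to quantitative topology.** Our upper bounds use the method of Chambers, Dotterrer, Manin and Weinberger [5]: round a real cochain, then assemble a map from finitely many local pieces. Manin [6] extended that method to general simply connected targets. Exponential lower bounds are known for spanning disks of unknots [7] and for representatives of homotopy classes [8]. The repeated doubling in our example is a familiar device from this literature. The parity of the number of equations also appears in the undecidability theorem of Franek and Krčál [9]. In our problem no homotopy class or boundary map is prescribed, so a lower bound must hold for every choice of equations.

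## 3 Universality

For $M\in\mathcal M_\tau$ put
$$\Omega=\{x \mid |x|\le2,\ \operatorname{dist}(x,M)\ge\tau/2\}.$$
A continuous map $F:\mathbb R^d\to\mathbb R^l$ *captures* $M$ if it has no zero in $\Omega$ and $F/|F|$ has nonzero degree on every meridian of radius $\tau/2$.

Such a map vanishes somewhere on each normal disk of that radius. Its level set in the ball of radius 2 is therefore within Hausdorff distance $\tau/2$ of $M$, and this persists under small perturbations. The degree condition excludes unsigned distance functions and clouds of tiny components scattered along $M$. It holds whenever the level set is regular and isotopic to $M$ inside the tube. Finer accuracy is obtained by decreasing $\tau$.

**Lemma 1.** *Suppose that $F$ captures $M$, and that its Lipschitz constant on the ball of radius 2 is at most $\Lambda\min_\Omega|F|$, where $\Lambda\ge2$. Then a ReLU network with one hidden layer of width $\Lambda^C$ captures $M$.*

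Let $w_L(\tau)$ be the least $w$ such that every $M\in\mathcal M_\tau$ is captured by a ReLU network with $L$ hidden layers of width at most $w$. The weights are unrestricted.

**Theorem 2.** *(a) If $l$ is even or $m<l$, then $w_1(\tau)\le\tau^{-C}$.*

*(b) If $l$ is odd and $m\ge l$, then for every $L\ge1$,*
$$\exp(c\tau^{-d}/L)\le w_L(\tau)+1\le\tau^{-C}\exp(C\tau^{-d}/L).$$
*For each $\tau$, a single pair of unknotted, unlinked spheres gives the lower bound for all $L$.*

In case (b), polynomial width is therefore possible precisely when the depth is at least of order $\tau^{-d}/\log(1/\tau)$. By Lemma 1, every map that captures the hard example has $\Lambda\ge\exp(c\tau^{-d})$, whatever its architecture or activation. Depth restores polynomial size, but the equations remain ill-conditioned.

**Relation to depth separations.** Two hidden ReLU layers represent every continuous piecewise linear function [10, 11], so the issue is size. Telgarsky's separation [12] uses a target that oscillates exponentially many times. Our target has polynomially bounded volume and curvature and is isotopic to two round spheres. The exponential complexity arises only when it is described by $l$ equations.

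## 4 Conditioning of the Newton projection

The sampler of [1] iterates $p\mapsto p-DF(p)^\dagger F(p)$, where $\dagger$ denotes the pseudo-inverse. The usual estimate for its quadratic convergence involves
$$\gamma(F)=\sup_{p\in M}\|DF(p)^\dagger D^2F(p)\|.$$
This quantity can be forced to be large even in the favorable cases of Theorem 1.

**Theorem 3.** *Let $m\ge8$ and $l\ge4$. There is a regular level set $M\in\mathcal M_\tau$, diffeomorphic to $S^5\times S^{m-5}$, such that $\gamma(F)\ge\exp(c\tau^{-d})$ for every smooth $\mathbb R^l$-valued map $F$, defined near $M$, that vanishes and has full rank on $M$.*

The normal bundle of this manifold is trivial, but every trivialization varies exponentially fast somewhere. The theorem limits the standard convergence estimate. It does not assert that the iteration diverges.

## 5 Conclusions

We have determined the dimensions and codimensions in which implicit representation has polynomial cost, and found the order of the exponent in the remaining ones.

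The results have some limitations. The constants depend on $d$. The upper bounds control the position and degree of the level set, and do not guarantee full rank or, for the networks, the isotopy type. The polynomial exponent in Theorem 1 remains open for odd $l$ with $l-3\le m\le l-1$, and we have not optimized the range of $m$ in Theorem 3.

## Appendix A. Proofs

Throughout, $q=l-1$, and $U_r(\cdot)$ denotes the open $r$-neighborhood. Forms and cochains carry the supremum norm.

We treat chains as currents [13]. If $S$ is a $j$-chain and $\rho$ is a smooth, compactly supported probability density, then $S*\rho$ denotes the smooth $(d-j)$-form dual to the average of the translates of $S$. It satisfies $d(S*\rho)=\pm(\partial S)*\rho$ and $\|S*\rho\|\le C\|\rho\|\operatorname{mass}(S)$. The wedge product of two such forms is dual to the average intersection of the translates.

Besides elementary obstruction theory and Chern–Weil theory, we use the following results.

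- **Disk theorem** [14, Ch. 8]. Two smooth embeddings of a closed disk into Euclidean space differ by a compactly supported ambient isotopy. In codimension zero they must have the same orientation.
- **Finiteness** [15]. For $j>q$, the group $\pi_j(S^q)$ is finite unless $q$ is even and $j=2q-1$, when it has rank one. For even $q$, the group $\pi_j(SO(q+1))$ is finite unless $j\in\{3,7,\dots,2q-1\}$.
- **Small solutions** [16, Thm. 17.1]. An integer linear system in $\nu$ unknowns that has an integer solution has one bounded by $(\nu+1)\Delta$, where $\Delta$ is the largest absolute value of a minor of the augmented matrix.

### A.1 Proof of Lemma 1

Scale $F$ so that $\min_\Omega|F|=1$. Since $F$ has a zero in the ball of radius 2, it is bounded there by $4\Lambda$. Extend it from this ball to a $C\Lambda$-Lipschitz periodic map.

Jackson's theorem gives a trigonometric polynomial within $1/4$ of this map, with $O(\Lambda^d)$ terms and with frequencies and coefficients $O(\Lambda)$. Each term is a function of one linear form. Replace it by a piecewise linear interpolant with $\Lambda^C$ knots, so that the total additional error is at most $1/4$. The result is a network with one hidden layer. The straight-line homotopy from it to $F$ has no zero on $\Omega$, so it captures $M$. ∎

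### A.2 A ball in which a small sphere is hard to fill

Let $1\le k\le m-2$. Let $\Gamma_0$ be the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^m$, and let $T\cong S^k\times D^{m-k}$ be its closed $\frac12$-neighborhood. Write points of $\mathbb R\times\mathbb R^m$ as $(t,y)$.

**Lemma 2.** *There are $\varepsilon>0$ and a smooth $k$-form $\theta$ on $\mathbb R^{m+1}$, with*
$$\int_{\{j\}\times\Gamma_0}\theta=2^j\qquad(j=0,1,2,\dots),$$
*such that for every $n\ge5$ there is a domain $V\subset[-n-2,n+2]\times[-C,C]^m$ with the following properties.*

1. *$V$ is the image of a smooth convex body under a diffeomorphism of $\mathbb R^{m+1}$.*
2. *$V$ consists of a fixed middle part $|t|\le1$ and, on each side, $n+1$ consecutive translates of a fixed block. Its boundary has reach at least $20\varepsilon$.*
3. *$V$ contains the $20\varepsilon$-neighborhood of $\Gamma=\{n\}\times\Gamma_0$, and $\partial V$ contains $\{n+2\}\times T$.*
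4. *On $U_{20\varepsilon}(V)$ we have $|d\theta|\le C$, and $d\theta=0$ where $|t|\ge3$.*

*Proof.* Take two parallel copies of the unit disk of $\mathbb R^{k+1}$, at heights $\pm\frac14$ in the next coordinate. Join their boundaries by a thin band in the interior of $T$, with a half twist so that their parallel orientations extend over the band. After rounding corners we have an embedded $(k+1)$-disk whose boundary represents $2[\Gamma_0]$ in $H_k(T)$.

By the disk theorem, an ambient isotopy takes $\Gamma_0$ to this boundary. Precompose with an isotopy that shrinks $T$ towards $\Gamma_0$. We obtain a diffeomorphism $f$ of $\mathbb R^m$, isotopic to the identity, such that $f(T)\subset\operatorname{int}T$ and $f$ acts on $H_k(T)$ as multiplication by 2.

Let $\psi_t$, $0\le t\le1$, be an isotopy from the identity to $f^{-1}$ that is stationary near both ends. Extend it to $t\ge0$ by $\psi_{t+1}=\psi_t\circ f^{-1}$, and put $G(t,y)=(t,\psi_{|t|}(y))$.

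Choose a smooth $\beta:\mathbb R^m\to[0,1]$ that is supported in $\operatorname{int}T$ and equals 1 on $f(T)$. Set
$$P=\sum_{i=0}^n\beta\circ f^{-i}.$$
Fix a smooth convex body $V_0\subset[-1,1]\times\mathbb R^m$ that contains $[-1,1]\times\{|y|\le2\}$, and define
$$V=\Phi(V_0),\qquad\Phi(t,y)=G\big((1+P(y))t,\ y\big).$$
This gives property 1.

The part of $V$ with $|t|\le1$ is $G(V_0)$. Each summand of $P$ is nonzero only where the previous one equals 1. Hence, for integers $0\le j\le n$ and $0<u\le1$,
$$\{P\ge j+u\}=f^j(\{\beta\ge u\}).$$
The slice of $V$ at $|t|=1+j+u$ is therefore $\psi_{1+u}(\{\beta\ge u\})$, which does not depend on $j$. So the smooth hypersurfaces $\partial V$ have finitely many local models, independent of $n$, and their reach is bounded below. This gives property 2.

We have $G^{-1}(\Gamma)=\{n\}\times f^n(\Gamma_0)$, and $P\ge n$ on $f^n(\Gamma_0)$. So $\Gamma$ is interior to $V$, uniformly in $n$ by property 2. The top slice of $V$ is $f^{-2}(\{\beta=1\})$, which contains $T$. This gives property 3.

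Let $\vartheta$ be a compactly supported $k$-form on $\mathbb R^m$ that is closed on $T$ and has integral 1 on $\Gamma_0$. Regard it as a form on $\mathbb R\times\mathbb R^m$, and put $\theta=(G^{-1})^*\vartheta$. The integral of $\theta$ on $\{j\}\times\Gamma_0$ is $\int_{f^j(\Gamma_0)}\vartheta=2^j$.

The form $\theta$ is closed on the open set $G((0,\infty)\times\operatorname{int}T)$. This set contains the compact set $G([1,2]\times\operatorname{supp}\beta)$, and hence a fixed neighborhood of the first block. It is carried into itself by the unit translation in $t$, because $G(t,y)+(1,0)=G(t+1,f(y))$. So it contains a fixed neighborhood of every block with $t>0$. The case $t<0$ is symmetric. In the bounded region that remains, $d\theta$ is bounded because $\theta$ does not depend on $n$. This gives property 4. ∎

### A.3 The exponential lower bounds

Assume that $l$ is odd and $m\ge l$. Then $q$ is even, and $k=m-q$ satisfies $1\le k\le m-2$. Write points of $\mathbb R^d$ as $(t,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^q$, and extend $\theta$ independently of $z$.

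Let $V_1=V\times\{0\}$. Let $V_2$ be the unit ball centered at $(n,0,0)$ in the $(m+1)$-plane $\{n\}\times\mathbb R^{k+1}\times\mathbb R^q$. Define
$$M_i=\partial V_i,\qquad M=M_1\cup M_2.$$
The sphere $M_2$ meets $\{z=0\}$ exactly in $\Gamma$, so it misses $M_1$. After decreasing $\varepsilon$, independently of $n$, the reach of $M$ is at least $20\varepsilon$.

**The spheres are unknotted and unlinked.** For $s\ge1$, the spheres $\Phi(s\,\partial V_0)$ lie in $\{z=0\}$ and miss $\Gamma$, so they miss $M_2$. For large $s$ they also miss a round $d$-ball that contains $M_2$. Thus $M$ is a trivial link.

Now rotate $M_2$ inside that ball into $\{z=0\}$. This shows that $M$ is ambient isotopic to a closed hypersurface of $\mathbb R^{m+1}\times\{0\}$. Such a hypersurface is defined by one regular equation together with $z=0$. Hence $M$ is a regular level set.

Let $Q=[-n-R,n+R]\times[-R,R]^{d-1}$, where the constant $R$ is large enough that $Q\supset U_1(V_1\cup V_2)$.

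**Lemma 3.** *Let $F:Q\to\mathbb R^l$ be continuous, and affine on each of $N$ convex polytopes that tile $Q$. Suppose that its zeros lie in $U_\varepsilon(M)$ and that it has nonzero degree on the meridians of radius $\varepsilon$. Then $N\ge c\,2^{n/2}n^{-3}$.*

*Proof.* We construct a test form and use it to measure the intersection of two chains in two ways.

*Step 1: the chains.* Subtract a small generic vector from $F$, which preserves the hypotheses. Let $S,S'$ be the preimages of two distinct generic rays from the origin, with their preimage orientations. They are $(m+1)$-chains with at most $N$ convex cells each. In the interior of $Q$ they have the same boundary $Z=F^{-1}(0)$, and they meet only in $Z$. A convex subset of $Q$ has volume at most $Cn$ in its own dimension. So $S$, $S'$ and $Z$ have mass at most $CNn$.

Nearest-point projection pushes $Z$ to a cycle $a_1M_1+a_2M_2$. The integer $a_i$ is the intersection number of $Z$ with a normal disk of $M_i$. Up to sign this is the degree of $F$ on the meridian, so $a_i\ne0$. Comparing masses gives $|a_i|\le CNn$. The straight-line homotopy to the projection gives a chain $H$ in $U_\varepsilon(M)$, of mass at most $CNn$, with $\partial H=Z-a_1M_1-a_2M_2$.

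Fix a density $\rho$ supported in the ball of radius $\varepsilon$, and define the $q$-forms
$$\eta=S*\rho,\qquad\eta'=S'*\rho,\qquad\omega_i=V_i*\rho,\qquad\omega=a_1\omega_1+a_2\omega_2.$$
The chain $S-H-a_1V_1-a_2V_2$ has no boundary inside $Q$, and its mass is at most $CNn^2$. The same holds with $S'$ in place of $S$. Mollify these chains and apply the Poincaré homotopy formula on the box $Q$ shrunk by $2\varepsilon$, whose diameter is $O(n)$. In this box and outside $U_{2\varepsilon}(M)$, the forms $\eta,\eta',\omega$ are closed and
$$\eta=\omega+d\alpha,\qquad\eta'=\omega+d\alpha',\qquad\|\alpha\|,\|\alpha'\|\le CNn^3.\tag{3}$$

*Step 2: the test form.* Choose a smooth function $\xi$ that equals 1 on $U_{3\varepsilon}(M_1)$, vanishes outside $U_{4\varepsilon}(M_1)$, and has $\|d\xi\|\le C$. Put
$$\varphi=d\xi\wedge\theta.$$
Its support avoids $U_{3\varepsilon}(M)$ and has volume $O(n)$. Although $\varphi$ may be large, property 4 gives $\|d\varphi\|=\|d\xi\wedge d\theta\|\le C$.

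By (3), $\eta\wedge\eta'-\omega\wedge\omega=d\alpha\wedge\eta'+\omega\wedge d\alpha'$ on the support of $\varphi$. Integrating by parts and using $\|\eta'\|,\|\omega\|\le CNn^2$, we get
$$\Big|\int\varphi\wedge\eta\wedge\eta'-\int\varphi\wedge\omega\wedge\omega\Big|\le CN^2n^6.\tag{4}$$

*Step 3: the first integral is small.* Up to sign, it is the average of
$$I(v,v')=\int_{(S+v)\cap(S'+v')}\varphi$$
over independent $v,v'$ with density $\rho$. Fix a generic pair. Since $S$ and $S'$ are disjoint near $\operatorname{supp}\varphi$, we have $I(s_0v,s_0v')=0$ for small generic $s_0>0$.

Consider the tracks of $S+sv$ and $S'+sv'$ in $\mathbb R^d\times[s_0,1]$. They meet transversally, face by face. To see this, let $\sigma,\sigma'$ be faces of $S,S'$. Their tracks meet only if $s(v'-v)\in\sigma-\sigma'$ for some $s>0$. For generic $v'-v$, the affine hull of $\sigma-\sigma'$ must then be either $\mathbb R^d$ or a hyperplane that misses 0. In both cases the directions of $\sigma$ and $\sigma'$, together with $v'-v$, span $\mathbb R^d$.

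The intersection of the tracks is thus a $(k+2)$-chain with at most $N^2$ convex cells. Its projection to $\mathbb R^d$ has mass at most $CN^2n$. Its boundary consists of the intersections at $s=s_0$ and $s=1$, together with parts in $U_{2\varepsilon}(M)$ or near $\partial Q$, where $\varphi$ vanishes. Stokes' theorem gives $|I(v,v')|\le CN^2n$. Therefore
$$\Big|\int\varphi\wedge\eta\wedge\eta'\Big|\le CN^2n.\tag{5}$$

*Step 4: the second integral is large.* Each $V_i$ lies in a plane, so $\omega_i$ is a function times a constant decomposable form. Hence $\omega_i\wedge\omega_i=0$. Because $q$ is even,
$$\omega\wedge\omega=2a_1a_2\,\omega_1\wedge\omega_2.$$

Let $|v|,|v'|\le\varepsilon$. The plane of $V_1+v$ cuts $V_2+v'$ transversally in a round $(k+1)$-disk $D$, whose boundary is a copy of $\Gamma$ moved by at most $3\varepsilon$. On that plane, define $\zeta=1-\xi$ in $V_1+v$ and $\zeta=0$ outside it. This function is smooth, because $\xi=1$ near $M_1+v$. It equals 1 on $\partial D$ by property 3. By property 4, $\theta$ is closed near $\Gamma$ and on $D\cap\operatorname{supp}\zeta$. Consequently
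$$\int_{(V_1+v)\cap(V_2+v')}\varphi=-\int_Dd\zeta\wedge\theta=-\int_{\partial D}\theta=\pm2^n,$$
with a sign that does not depend on $v,v'$. Averaging gives
$$\Big|\int\varphi\wedge\omega\wedge\omega\Big|=2^{n+1}|a_1a_2|\ge2^{n+1}.\tag{6}$$

Together, (4), (5) and (6) give $2^{n+1}\le CN^2n^6$. ∎

**Proof of the lower bounds in Theorems 1(b) and 2(b).** We coil the long box $Q$ into a ball. Take a serpentine curve of length $2n+2R+2$ through a cubical lattice of large constant spacing, made of segments and finitely many types of smooth turns. It fits in a ball of radius $Cn^{1/d}$.

A parallel normal frame along this curve gives an embedding $\Psi$ of a neighborhood of $Q$. The maps $D\Psi$, $(D\Psi)^{-1}$ and $D^2\Psi$ are bounded independently of $n$, and $|\Psi(x)-\Psi(x')|\ge c\min(1,|x-x'|)$. So there is a constant $c_1>0$ such that $\Psi(M)$ has reach at least $c_1$, and $\Psi(Q\setminus U_\varepsilon(M))$ has distance at least $c_1$ from $\Psi(M)$.

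Put $\lambda=\tau/c_1$, and choose $n=\lfloor c\tau^{-d}\rfloor$ so that $\lambda\Psi(Q)$ lies in the unit ball. By the disk theorem, $M'=\lambda\Psi(M)$ is the image of $M$ under a diffeomorphism of $\mathbb R^d$. It is therefore a trivial link and a regular level set, and it belongs to $\mathcal M_\tau$.

Suppose that a network $F$ with $L$ hidden layers of width $w$ captures $M'$. Each layer cuts each existing convex region by at most $w$ hyperplanes, so $F$ has at most $(w+1)^{dL}$ convex pieces. Let $\tilde\Psi$ be a piecewise linear interpolant within $c_1/2$ of $\Psi$, with $O(n)$ simplices. On $Q\setminus U_\varepsilon(M)$, the straight-line homotopy from $\lambda\Psi$ to $\lambda\tilde\Psi$ stays in the set $\Omega$ of $M'$. Hence $F\circ\lambda\tilde\Psi$ satisfies the hypotheses of Lemma 3, and
$$Cn(w+1)^{dL}\ge c\,2^{n/2}n^{-3}.$$
This is the lower bound in Theorem 2(b).

Taking $L=1$ and applying Lemma 1 to a signed distance map of $M'$ gives $\kappa(M')\ge\exp(c\tau^{-d})$. ∎

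### A.4 The lower bound in Theorem 1(a)

First let $m=1$. Identify the $\frac18$-neighborhood of a circle of radius $\frac14$ in $\mathbb R^{l+1}$ with $S^1\times D^l$. In the central disk of radius $\frac1{16}$, take a cubical grid of spacing $C\tau$ with an even number of points on each side and $N\ge c\tau^{-l}$ points in total. Choose a Hamiltonian cycle in this grid.

During one turn around $S^1$, slide all grid points simultaneously to their successors on the cycle. The points stay at least $C\tau/\sqrt2$ apart. They trace a single smooth closed curve, whose reach is at least $\tau$ if $C$ is large. This curve has a sign: for $l=2$ it has a Seifert surface, and for $l\ge3$ it is unknotted.

For $m>1$, take the preimage of the curve, and pull back its sign, under the map
$$\mathbb R^m\times\mathbb R^l\to\mathbb R^{l+1},\qquad(x,y)\mapsto(|x|-\tfrac12,\ y).$$

In both cases we obtain a connected manifold in $\mathcal M_\tau$ that crosses a disk $\{\mathrm{pt}\}\times D^l$ exactly $N$ times, always in the same direction. Every sign therefore has degree $\pm N$ on the boundary of this disk. That boundary has distance at least $\frac1{16}$ from the manifold. If the map (2) is $\kappa$-Lipschitz, its sign is $C\kappa$-Lipschitz there. Hence $N\le(C\kappa)^{l-1}$. ∎

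### A.5 The upper bounds

Fix $M\in\mathcal M_\tau$ and a sign $g_0$. Divide $[-4,4]^d$ into cubes of side $h_0\asymp\tau$ and diameter at most $\tau/10$. Let $X$ be the union of the closed cubes that miss $U_{\tau/5}(M)$. It contains $U_{\tau/6}(\Omega)$. Write $X_h$ for its subdivision into cubes of side $h$. All side lengths are powers of two.

Identify each $j$-cell with $[0,1]^j$, using the coordinates in their natural order. We call a map on $X_h$ *tiled* if its restrictions to cells belong to a finite list that depends only on $m$ and $l$. The next lemma follows the method of [5].

**Lemma 4.** *Let $Y$ be $S^q$ or a simply connected space containing $S^q$. Suppose that $\pi_j(Y)$ is finite for $q<j\le d$. For $h\asymp\tau^{l/q}$, the map $g_0|_X$ is homotopic in $Y$ to a tiled map $b$ on $X_h$. If $(Y,S^q)$ is $j_0$-connected, then $b$ can be chosen to send the $j_0$-skeleton into $S^q$.*

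*Proof.* The sign $g_0$ orients the normal bundle of $M$, and hence $M$. Mollify $M$ at scale $\tau/10$. The reach bound implies that $M$ has volume at most $C\tau^m$ in any ball of that radius. So we obtain a closed $l$-form $\mu$ with $\|\mu\|\le C\tau^{m-d}=C\tau^{-l}$. The Poincaré homotopy formula gives a form $\omega$ with $d\omega=\mu$ and $\|\omega\|\le C\tau^{-l}$ on $[-4,4]^d$.

Outside $U_{\tau/10}(M)$ the form $\omega$ is closed. By Stokes' theorem, and after fixing an overall sign, its integrals on meridians equal the degrees of $g_0$. Meridians generate the $q$-th homology of the complement of the tube. So integrating $\omega$ over the $q$-cells of $X_h$ gives a real cocycle $u$ that represents $g_0^*[S^q]$, with $\|u\|\le C\tau^{-l}h^q\le C$.

Deform $g_0$ to be constant on the $(q-1)$-skeleton. Its degrees on the $q$-cells form an integer cocycle $u+\delta a$, for some real cochain $a$. A homotopy can change this cocycle by any integer coboundary. Subtracting $\delta\lfloor a\rfloor$ leaves $u+\delta(a-\lfloor a\rfloor)$, which is bounded. Fix one map for each degree that can occur, and use these maps on the $q$-cells.

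Now suppose that the map is tiled on the $(j-1)$-skeleton, where $j>q$. Only finitely many maps occur on boundaries of $j$-cells. Each has finitely many extensions up to homotopy relative to the boundary, because $\pi_j(Y)$ is finite. Fix a representative of each class, with values in $S^q$ if $j\le j_0$. Replace the map on each $j$-cell by its representative, and extend this homotopy to all of $X$. Induction on $j$ completes the proof. ∎

If $l$ is even or $m\le l-4$, Lemma 4 applies with $Y=S^q$. In the other cases we first enlarge the target so that its exceptional homotopy group becomes finite.

**Lemma 5.** *Let $q$ be even. There is a fiber bundle $S^q\to B\xrightarrow{\pi}A$ such that:*

- *$\pi_{2q}(A)=\mathbb Z$, and $\pi_j(A)=0$ for all other $j\le\max(d+1,2q)$;*
- *$\pi_j(B)$ is finite for $q<j\le d$.*

*Proof.* The fibration $S^q\to BSO(q)\to BSO(q+1)$ gives an exact sequence
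$$\pi_{2q}(BSO(q+1))\to\pi_{2q-1}(S^q)\to\pi_{2q-2}(SO(q)).$$
The last group is finite. So there is a map $e:S^{2q}\to BSO(q+1)$ whose image in $\pi_{2q-1}(S^q)$ has infinite order.

Let $K$ be a $K(\mathbb Z,2q)$ with finite skeleta and with $(2q+1)$-skeleton $S^{2q}$. For $\nu\ge1$, let $[\nu]:K\to K$ be a cellular map that induces multiplication by $\nu$ on $\pi_{2q}$. The telescope of $[2],[3],[4],\dots$ is $K(\mathbb Q,2q)$, whose reduced homology with finite coefficients vanishes. Each such homology group of $K$ is finite, and so is annihilated by some $[\nu]$. By duality, the same holds for cohomology with finite coefficients.

Suppose that a nonzero multiple of $e$ has been extended to the $j$-skeleton, where $j\ge2q+1$. The next obstruction lies in $H^{j+1}(K;\pi_{j-1}(SO(q+1)))$, and the coefficient group is finite. Precomposition with a suitable $[\nu]$ kills the obstruction class. After a change on the $j$-cells, the map then extends to the next skeleton.

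In this way a nonzero multiple of $e$ extends to the $(d+2q)$-skeleton $A$ of $K$. Let $B$ be the associated sphere bundle. Its boundary map $\pi_{2q}(A)\to\pi_{2q-1}(S^q)$ is injective with finite cokernel. The long exact sequence gives the claim. ∎

**Lemma 6.** *Let $q$ be even, and let $h$ be as in Lemma 4. There is a tiled map $g:X_{h/r}\to S^q$ with the same degrees as $g_0$ on the meridians of radius $\tau/2$, where $r$ is a power of two and*
$$r\le\tau^{-C}\ \text{ if }m<l,\qquad r\le\exp(C\tau^{-d})\ \text{ in general}.$$

*Proof.* Apply Lemma 4 with $Y=B$. The pair $(B,S^q)$ is $(2q-1)$-connected, so we may assume that $\pi b$ is constant on the $(2q-1)$-skeleton. Its classes in $\pi_{2q}(A)=\mathbb Z$ on the $2q$-cells form a bounded cocycle $y$. Since $\pi b$ is null-homotopic, $y$ is an integer coboundary. We find a primitive of controlled size, spread it over a finer grid, and use it to deform $b$ into the fiber.

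*Step 1: subdivision operators.* Divide an interval into $r$ equal parts, with vertices $i/r$. Define the following operators on cochains.

- $P$ is the pull-back under the map $p$ that collapses the first $r-1$ parts and stretches the last part over the interval.
- $J$ interpolates 0-cochains linearly and divides a 1-cochain equally among the parts.
- $\Sigma$ restricts fine 0-cochains to the endpoints and sums fine 1-cochains.
- $H$ sends a coarse 1-cochain with value $e$ to the function $i/r\mapsto-ie/r$ for $i<r$, with value 0 at the right endpoint.
- $D$ sends a fine 1-cochain to its partial sum up to $i/r$ for $i<r$, with value 0 at the right endpoint.

The first three commute with $\delta$, and direct substitution gives
$$P-J=\delta H+H\delta,\qquad 1-P\Sigma=\delta D+D\delta.\tag{7}$$

On cubes, take tensor products of $P$, $J$ and $\Sigma$. Replace $H$ by the telescoping sum of the terms $\pm P\otimes\dots\otimes P\otimes H\otimes J\otimes\dots\otimes J$, and treat $D$ similarly. The identities (7) persist. All the operators commute with restriction to faces, so they are defined on $X$. We have $\|P\|\le1$, $\|H\|\le d$ and $\|\Sigma\|,\|D\|\le Cr^d$. In positive degrees, $\|J\|\le1/r$. The operators $P$, $\Sigma$ and $D$ preserve integer cochains.

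*Step 2: an integer solution of $\delta z=y$.* For the general bound, use the operators between $X_{h_0}$ and $X_h$. The system $\delta z_0=\Sigma y$ has an integer solution. It has $O(\tau^{-d})$ unknowns, and each column of its matrix has at most $2d$ nonzero entries, all $\pm1$. Its right side is bounded by $\tau^{-C}$. Hadamard's inequality and the bound on small solutions give a solution with $\|z_0\|\le\exp(C\tau^{-d})$. By (7), $z=Pz_0+Dy$ solves $\delta z=y$, and it obeys a bound of the same form.

If $m<l$, then $d\le2q+1$, and we can do better. When $d<2q$, take $z=0$. Otherwise we extend $y$ to a polynomially bounded integer cocycle on the whole grid $[-4,4]^d$.

When $d=2q$, extension by zero works. When $d=2q+1$, some integer cocycle extension exists, since we can extend a primitive of $y$ by zero and take its coboundary. The equations for the unknown values are flow conservation equations in the dual graph, with one additional vertex for the outside of the cube. A solution supported on a spanning forest is integral and is bounded by $C\sum|y|\le\tau^{-C}$.

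On the whole grid, summation along coordinate lines gives an integer primitive of the extended cocycle. This is the second identity in (7), with the whole cube as the coarse cell, together with a primitive on that single cell. Restricting to $X$ gives $\|z\|\le\tau^{-C}$.

*Step 3: a bounded primitive.* Let $r$ be the least power of two with $r\ge\max(1,\|z\|)$. Using the operators between $X_h$ and $X_{h/r}$, define
$$z'=Pz-\delta\lfloor Hz\rfloor.\tag{8}$$
This is an integer cochain with $\delta z'=Py$. By (7),
$$z'=Jz+Hy+\delta\big(Hz-\lfloor Hz\rfloor\big),$$
so $\|z'\|\le C$.

The map $p$ is homotopic to the identity and restricts to a coordinate projection on each fine cell. So $b'=b\circ p$ is tiled and homotopic to $b$. The cocycle associated with $\pi b'$ is $Py$.

*Step 4: return to the sphere.* We build a homotopy from $\pi b'$ to the constant map on the prisms $\sigma\times[0,1]$, in order of dimension.

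- If $\dim\sigma<2q-1$, use the constant homotopy.
- If $\dim\sigma=2q-1$, use a fixed representative of $z'(\sigma)\in\pi_{2q}(A)$. Orient the prisms so that the next obstruction is $\pm(Py-\delta z')$.
- If $\dim\sigma=2q$, this obstruction is zero, so the homotopy extends.
- If $\dim\sigma=j>2q$, the homotopy extends because $\pi_j(A)=0$.

Lift this homotopy to $B$, cell by cell, starting from $b'$. In each extension and each lift, make the same choice whenever the given data are the same. Since $b'$ is tiled and $z'$ is bounded, only finitely many data occur.

The final map $g$ is therefore tiled and takes values in the fiber $S^q$. It is homotopic to $g_0$ in $B$. Since $\pi_q(S^q)\to\pi_q(B)$ is an isomorphism, the two maps have the same degrees on meridians. ∎

The proof also shows that one fixed finite table determines $g$ on a cube from the restriction of $b'$ to that cube and the values of $z'$ on its faces.

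**Proof of the upper bounds in Theorem 1, and of Theorem 2(a).** Let $g:X_{h'}\to S^q$ be the tiled map given by Lemma 4, with $h'=h$, or by Lemma 6, with $h'=h/r$. The maps in a finite list have a common modulus of continuity, and a sufficiently short segment is covered by $d+1$ cubes. So there is a power of two $a\asymp h'$ such that
$$|g(x)-g(x')|\le\frac1{10d}\qquad\text{whenever }x\in\Omega,\ |x-x'|\le2da.\tag{9}$$
Mollify $g$ at scale $a$ and normalize. This gives a map $\hat g:\Omega\to S^q$ with the same degrees and with $|D\hat g|\le C/h'$.

Extend $\hat g$ to $\mathbb R^d\setminus M$, keeping it constant along normal segments in the tube and along radial rays outside the ball of radius 2. The corresponding retractions have derivatives bounded by $C\tau/\operatorname{dist}(x,M)$ and $2/|x|$. Hence $\operatorname{dist}(x,M)\,|D\hat g(x)|\le C/h'$ almost everywhere, and $\kappa(M)\le C/h'$.

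Substituting $h\asymp\tau^{l/(l-1)}$ and the bounds on $r$ gives all the upper bounds in Theorem 1. Lemma 1 then gives Theorem 2(a). ∎

**Proof of the upper bound in Theorem 2(b).** For bounded $L$, use Theorem 1(b) and Lemma 1, and pad the network with identity layers. For larger $L$ we evaluate the map $g$ of Lemma 6. Consider the grid of side $a$ from (9). A cube of this grid has an address of $s=O(\tau^{-d})$ bits.

*Reading the address.* We use bit extraction, as in [17]. A hidden layer of width $O(2^j)$ computes the first $j$ binary digits of a number, and the remainder, as sums of steep ramps. It is exact outside arbitrarily small neighborhoods of the jumps. Thus $L'$ layers of width $O(s+2^{\lceil s/L'\rceil})$ compute the address of any point whose coordinates all have distance at least $a/(10d)$ from $a\mathbb Z$. Call such points *good*.

*Evaluating $g$ at the center of the addressed cube.* The leading bits locate a cube of $X_h$. Look up the restriction of $b$ to this cube and the values of $z$ on its faces. This table has $\tau^{-C}$ entries of $O(\tau^{-d})$ bits each.

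The remaining bits locate the cube of $X_{h/r}$ and the position within it. They determine the restriction of $b'$. By (8), each value of $z'$ on a face of this cube is obtained by a bounded number of comparisons, additions, multiplications and binary shifts of $O(\tau^{-d})$-bit integers. A final table of constant size gives the value of $g$.

All these operations have threshold circuits of constant depth and polynomial size [18]. On Boolean inputs, a threshold gate is a difference of two ReLU units. So this stage has constant depth and width $\tau^{-C}$.

*Points that are not good.* We take a median over shifts, an idea used in [19]. Run the construction in parallel at the points
$$x+\frac{ia}{2d+1}(1,\dots,1),\qquad i=0,\dots,2d.$$
Each coordinate spoils at most one of these points, so at least $d+1$ of them are good. For $x\in\Omega$, each good point returns a vector within $1/(10d)$ of $g(x)$, by (9). The coordinatewise median of the $2d+1$ outputs is computed by a network of constant size, and it lies within $\sqrt l/(10d)<1$ of $g(x)$. So the resulting network captures $M$.

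Its depth is $L'+O(1)$, and its width is at most $\tau^{-C}\exp(C\tau^{-d}/L')$. Choosing $L'=L-O(1)\ge L/2$ completes the proof. ∎

### A.6 Proof of Theorem 3

*Construction.* Apply Lemma 2 in $\mathbb R\times\mathbb R^5$ with $k=1$, and let $M_0=\partial V$. This 5-sphere contains $\{n+2\}\times T\cong S^1\times D^4$. On that set $\theta$ is closed, with period $2^{n+2}$.

Let $\mathrm{Gr}$ be the Grassmannian of oriented 3-planes in $\mathbb R^6$. In the exact sequence
$$\pi_4(\mathrm{Gr})\to\pi_3(SO(3))\oplus\pi_3(SO(3))\to\pi_3(SO(6)),$$
the element $(1,-1)$ maps to zero. Choose a map $S^4\to\mathrm{Gr}$ whose class maps to it. The bundle of orthogonal complements of these planes is a nontrivial $SO(3)$-bundle over $S^4$, so its first Pontryagin number is nonzero.

Define a smooth map $\Pi:M_0\to\mathrm{Gr}$ as the composition of three maps:

1. the map $M_0\to D^4/\partial D^4=S^4$ that projects $S^1\times D^4$ and is constant elsewhere;
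2. a self-map of $S^4$ of degree 2;
3. the chosen map $S^4\to\mathrm{Gr}$.

The group $\pi_5(S^4)=\mathbb Z/2$ is generated by a suspension, so the degree 2 map annihilates it. Hence $\Pi$ is null-homotopic.

Using the unit normal of $M_0$ in $\mathbb R^6$ and the remaining coordinate directions, identify a tube around $M_0$ in $\mathbb R^d$ with a neighborhood of the zero section of
$$M_0\times(\mathbb R^6\oplus\mathbb R^{m-7}\oplus\mathbb R^{l-4}).$$
In these coordinates put
$$M=\{(x,v)\mid v\in\Pi(x)\oplus\mathbb R^{m-7},\ |v|=\varepsilon\}.$$
This $m$-manifold has finitely many local models, independent of $n$, so its reach is bounded below.

A null-homotopy of $\Pi$ isotopes $M$ to a product $M_0\times S^{m-5}$. We may take the final plane to contain the normal direction of $M_0$ in $\mathbb R^6$. The product is then a hypersurface in an $(m+1)$-plane, so $M$ is a regular level set.

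*Lower bound.* Fix a unit vector $e\in\mathbb R^{m-7}$. Along the section $x\mapsto(x,\varepsilon e)$ of $M$, the bundle
$$\mathcal N=\Pi^\perp\oplus\mathbb Re\oplus\mathbb R^{l-4}$$
is uniformly transverse to $TM$. Give it the connection $\nabla$ induced by orthogonal projection in the tube coordinates. Its curvature $\mathcal R$ is bounded. The form $\operatorname{tr}\mathcal R^2$ is pulled back from a fixed form on $S^4$ with nonzero integral. By Fubini's theorem,
$$\Big|\int_{M_0}\theta\wedge\operatorname{tr}\mathcal R^2\Big|\ge c\,2^n.\tag{10}$$

Let $F$ vanish and have full rank on $M$. A change of coordinates with bounded first and second derivatives, in both directions, alters $1+\gamma(F)$ by at most a constant factor. So we may work in the tube coordinates. The isomorphism $DF|_{\mathcal N}:\mathcal N\to\mathbb R^l$ defines a flat connection
$$\nabla^F_u\sigma=(DF|_{\mathcal N})^{-1}\big(D^2F(u,\sigma)+DF\,\partial_u\sigma\big).$$
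Here $(DF|_{\mathcal N})^{-1}$ is $DF^\dagger$ followed by the bounded projection onto $\mathcal N$ along $TM$. Therefore $\mathcal A=\nabla-\nabla^F$ satisfies $\|\mathcal A\|\le C(1+\gamma(F))$.

Since $\nabla^F$ is flat, the Chern–Simons formula reads
$$\operatorname{tr}\mathcal R^2=d\operatorname{tr}\big(\mathcal A\wedge\mathcal R-\tfrac13\mathcal A\wedge\mathcal A\wedge\mathcal A\big).$$
Substitute this into (10) and integrate by parts. Since $|d\theta|\le C$ on $M_0$ and $M_0$ has volume $O(n)$, we obtain
$$c\,2^n\le Cn\,(1+\gamma(F))^3.$$

Finally, coil $M$ into the unit ball by the map $\lambda\Psi$ of Section A.3, with $n=\lfloor c\tau^{-d}\rfloor$. If $F$ vanishes and has full rank on the coiled manifold, then $\gamma(F\circ\lambda\Psi)\le C(1+\gamma(F))$. Applying the last display to $F\circ\lambda\Psi$ gives $\gamma(F)\ge\exp(c\tau^{-d})$. ∎
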